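\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\rr{\mathbb{R}}
\def\cZ{\mathcal{Z}}
\def\NM{N_{max}^{MCLS}}
\def\NS{N_{max}^{SCLS}}
\def\NP{N_{max}^{PLS}}

\title{\bf A sharp bound on the capture time\\ in Gale's lion and man problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the number of moves needed for capture in David Gale's lion and man problem. The bounds of Sgall and of Casini and Garulli are both asymptotic to $m_0^2$, where $m_0$ is the smaller coordinate of the initial ``center''. It is proved that the best possible bound in terms of $m_0$ is $c_*m_0^2+O(1)$, for an explicit constant $c_*<1/3$ (numerically, $c_*\approx0.3145$). Moreover, for every initial position from which the lion can win, the optimal game length is given by an explicit formula, up to an additive error $O(1+\ln(1/\sin2\theta_0))$, where $\theta_0$ is the angle between the initial man--lion segment and the horizontal axis. Strategies attaining these estimates are given for both players.
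\end{abstract}

\section{Introduction}\label{sec:intro}

Once a pursuer is known to be able to catch an evader, the next question is how long the chase must last. This matters in robotics, where elementary pursuit strategies serve as subroutines of more elaborate ones \cite{chung,isler}. For players of equal speed, the answer depends on the model of time. In continuous time the evader avoids capture even in a disk \cite{littlewood}, so one studies the time needed to come within a given distance \cite{alonso}. When the players take turns, exact capture becomes possible.

The basic turn-based model is Gale's \emph{lion and man problem} \cite[Problem 31]{guy}, played in the non-negative quadrant with steps of length at most one. Sgall \cite{sgall} showed that the lion wins if both his initial coordinates exceed those of the man. His lion stays between the man and a fixed \emph{center}, and needs at most $\lceil m_0^2\rceil$ moves, where $m_0$ is the smaller coordinate of the center. Sgall also gave a lower bound, which does not match the upper one. Casini and Garulli \cite{cg17} recompute the center at each move. Their bound is smaller, but still asymptotic to $m_0^2$, and they point out that the optimal lion strategy is unknown. Later work selects the center by minimizing a cost function, in the quadrant \cite{cgcdc,cg19} and in convex polygons \cite{ccg19}; capture is guaranteed, and simulations show shorter games. To the best of our knowledge, not even the leading term of the optimal game length has been identified.

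Three results are presented here. First, contracting the center towards the origin improves the one-step estimate of \cite{cg17} and asymptotically halves its bound (Theorem~\ref{th:scls}). Second, the optimal game length is determined for every winning initial position, up to an additive error which is bounded in terms of the initial man--lion direction alone (Theorem~\ref{th:main}). Third, the best possible bound in terms of $m_0$ is shown to be
$$
c_*m_0^2+O(1),\qquad c_*\approx0.3145,
$$
with an absolute constant in the error term (Theorem~\ref{th:worst}). The lower bounds hold against all lion strategies, including those of \cite{cgcdc,cg19}.

The last two results build on some known ideas. Kohn and Serfaty \cite{ks} related curve shortening flow to a game, going back to Spencer \cite{spencer}, in which one player picks a line and the other picks a unit step along it. The man will reduce the final part of the chase to that game, and the relevant solution of the flow is the classical self-similar curve coming out of a right angle \cite{hall,st}. The set of points that the man can reach first is Isaacs' dominance region \cite{isaacs}; see \cite{ik} for its recent use in discrete-time reach-avoid games. What is added here is a lion strategy which matches the man's one at any distance between the players, and a correction to the flow which keeps the discretization error from accumulating.

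Section~\ref{sec:form} states the problem, and Section~\ref{sec:center} reviews the strategies of \cite{sgall,cg17}. The new lion strategies are described in Section~\ref{sec:new}. Upper and lower bounds are proved in Section~\ref{sec:conv}, and Section~\ref{sec:concl} lists what remains open.

\section{Problem formulation}\label{sec:form}

Let $Q=\rr^2_+$, with interior $Q^\circ$ and generic point $X=(x,y)$. The closed disk with center $X$ and radius $r$ is $B(X,r)$, and $X_+$ is the componentwise positive part of a vector. Set
$$
u(\theta)=(\cos\theta,\sin\theta),\qquad w(\theta)=(\sin\theta,-\cos\theta),\qquad \kappa(\theta)=\cos\theta+\sin\theta-1 .
$$
All constants implied by $O(\cdot)$ are absolute.

At time $t$ the man is at $M_t\in Q$ and the lion at $L_t\in Q$. In one round, the man chooses $M_{t+1}\in Q\cap B(M_t,1)$, and then the lion chooses $L_{t+1}\in Q\cap B(L_t,1)$. Capture occurs if $L_{t+1}=M_{t+1}$. Throughout the paper it is assumed that
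\begin{equation}\label{eq:init}
L_0-M_0=d_0\,u(\theta_0),\qquad d_0>0,\quad 0<\theta_0<\pi/2 .
\end{equation}
From any other pair of distinct positions, the man escapes by running parallel to an axis.

The \emph{optimal game length} $N^*=N^*(L_0,M_0)$ is the least $n$ such that some lion strategy achieves capture within $n$ moves, whatever the man does. The \emph{dominance region} of the man is the triangle
$$
V=\{X\in Q:\|X-M_0\|\le\|X-L_0\|\}=\{X\in Q: u(\theta_0)\cdot X\le p_0\},\qquad p_0=u(\theta_0)\cdot\frac{L_0+M_0}2 .
$$

\section{Fixed and Moving Center Lion Strategies}\label{sec:center}

\begin{definition}[\cite{sgall,cg17}]\label{def:center}
Suppose that $L_t-M_t$ is a positive multiple of $u(\theta_t)$, with $0<\theta_t<\pi/2$. The \emph{center} at time $t$ is the unique point $C_t=L_t+r_tu(\theta_t)$, $r_t>0$, whose larger coordinate equals $r_t$. Its smaller coordinate is denoted by $m_t$.
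\end{definition}

When he cannot capture, a lion playing the \emph{Fixed Center Lion Strategy} of \cite{sgall} moves to the reachable point of the segment $[C_0,M_{t+1}]$ which is nearest to the man. The \emph{Moving Center Lion Strategy (MCLS)} of \cite{cg17} uses $C_t$ in place of $C_0$. The following result is quoted for comparison only.

\begin{proposition}[\cite{cg17}]\label{prop:cg}
Let $g(b)=b(b-1)/(\sqrt{1+b^2}-1)$. Under the MCLS, $m_{t+1}\le g(m_t)$ whenever $m_t>1$. With $b_0=m_0$ and $b_{t+1}=g(b_t)$, the number of moves is at most
$$
\NM=1+\min\{t:b_t\le1\}\le\lceil m_0^2\rceil .
$$
\end{proposition}

Since $b^2-g(b)^2\to1$ as $b\to\infty$, one has $\NM/m_0^2\to1$ as $m_0\to\infty$. An elementary property of the center will be used repeatedly.

\begin{proposition}\label{prop:tri}
Let $T_t=\{X\in Q:u(\theta_t)\cdot(X-L_t)\le0\}$. Then $u(\theta_t)\cdot L_t\le m_t\kappa(\theta_t)$, and every $X\in T_t$ satisfies
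\begin{equation}\label{eq:tri}
x+y\le m_t,\qquad r_t^2+\|X-L_t\|^2\le\|(C_t-X)_+\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
By symmetry, let $C_t=(r_t,m_t)$. Then
\begin{equation}\label{eq:uL}
u(\theta_t)\cdot L_t=m_t\kappa(\theta_t)-(r_t-m_t)(1-\cos\theta_t)\le m_t\kappa(\theta_t).
\end{equation}
As $\kappa(\theta)\le\min\{\cos\theta,\sin\theta\}$, this gives $x+y\le m_t$ on $T_t$, and hence $(C_t-X)_+=C_t-X$. The last inequality follows from $(C_t-L_t)\cdot(X-L_t)\le0$.
\end{proof}

\section{Novel lion strategies}\label{sec:new}

Two strategies are introduced. The first is a simple change in the update of the center. The second replaces the center by a potential function, and leads to the sharp bounds.

\subsection{Shrinking the center}

\noindent\emph{Shrinking Center Lion Strategy (SCLS).} After the man has moved to $M_{t+1}$:
\begin{itemize}
\item if $\|M_{t+1}-L_t\|\le1$, the lion captures him;
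\item otherwise, the lion sets $\lambda=1-m_t^{-2}$ and moves to the point of the segment $[\lambda C_t,M_{t+1}]$ at distance $\lambda r_t$ from $\lambda C_t$.
\end{itemize}

\begin{proposition}\label{prop:scls}
If $\|M_{t+1}-L_t\|>1$, then $m_t>1$, the SCLS move exists and is legal, and the new center is $C_{t+1}=\lambda C_t$.
\end{proposition}
\begin{proof}
Drop the index $t$, and write $M^+,L^+$ for $M_{t+1},L_{t+1}$. Let $M=L-du$ and $M^+=L-\alpha u+\beta w$. From $(d-\alpha)^2+\beta^2\le1<\alpha^2+\beta^2$ one gets $\alpha>0$ and $|\beta|\le1$. Thus $M^+\in T$, and \eqref{eq:tri} gives $r^2+1<\|C\|^2=r^2+m^2$. So $m>1$.

Let $K=B(\lambda C,\lambda r)+Q=\{X:\|(\lambda C-X)_+\|\le\lambda r\}$. This set contains $\lambda L$, and hence $L$. Moreover,
$$
(1-\lambda)\|C\|+\lambda r=r+\frac1{\|C\|+r}\le r+\frac1{\sqrt{r^2+1}+r}=\sqrt{r^2+1},
$$
so $K\subset B(C,\sqrt{r^2+1})+Q$. By \eqref{eq:tri},
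\begin{equation}\label{eq:cap}
K\cap T\subset B(L,1).
\end{equation}
In particular $M^+\notin K$. Since $M^+\in Q$, this forces both entries of $\lambda C-M^+$ to be positive, and $\|\lambda C-M^+\|>\lambda r$. Therefore $L^+$ exists, exceeds $M^+$ in both coordinates, and is the projection of $M^+$ onto $K$. The point $\lambda C$ satisfies Definition~\ref{def:center} for the new positions.

It remains to bound the length of $L^+-L=\tilde\alpha u+\tilde\beta w$. If $\tilde\alpha\le0$, it is at most $1$ by \eqref{eq:cap}. If $\tilde\alpha>0$, the projection inequality $(M^+-L^+)\cdot(L-L^+)\le0$ yields
$$
\|L^+-L\|^2\le(M^+-L)\cdot(L^+-L)=-\alpha\tilde\alpha+\beta\tilde\beta\le\|L^+-L\| ,
$$
and again the length is at most $1$.
\end{proof}

\subsection{Following a potential}

In the next definition, $\phi(X)$ should be thought of as the time for which the man can still survive if the lion catches up with him at $X$.

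\begin{definition}\label{def:lion}
A continuous function $\phi:Q\to[0,\infty)$ is a \emph{lion potential} if
\begin{equation}\label{eq:qc}
\phi(X)+\|X-Z\|\ge\min_{i=1,2}\big\{\phi(X_i)+\|X_i-Z\|\big\}
\end{equation}
for all $Z\in\rr^2$, all $X_1,X_2\in Q$ with $\|X_i-Z\|\ge1$, and all $X\in[X_1,X_2]$. For such a function, set
\begin{gather*}
n(\phi)=\Big\lceil\max_{X\in V}\big\{\phi(X)+\|X-L_0\|\big\}\Big\rceil,\\
\cZ_j(M)=\big\{Z\in Q:\ \|X-Z\|\le\max\{1,\|X-M\|,j-\phi(X)\}\ \text{ for all }X\in Q\big\}.
\end{gather*}
\end{definition}

The set $\cZ_j(M)$ is compact and convex, and contains $M$.

\medskip
\noindent\emph{Potential Lion Strategy (PLS).} Let $n=n(\phi)$. After the man has moved to $M_{t+1}$:
\begin{itemize}
\item if $\|M_{t+1}-L_t\|\le1$, the lion captures him;
\item otherwise, the lion moves to the point of $\cZ_{n-t-1}(M_{t+1})$ nearest to $L_t$.
\end{itemize}

The next argument uses Helly's theorem in the same way as the usual proof of Kirszbraun's extension theorem.

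\begin{proposition}\label{prop:pls}
If $\phi$ is a lion potential, the PLS is legal and captures the man within $n(\phi)$ moves.
\end{proposition}
\begin{proof}
By the definition of $n$, one has $n\ge1$ and $L_0\in\cZ_n(M_0)$. If $L\in\cZ_1(M)$, every point of $Q\cap B(M,1)$ belongs to $B(L,1)$, so capture occurs at the next move. It is therefore enough to show that $B(L,1)$ meets $\cZ_{j-1}(M^+)$ whenever $L\in\cZ_j(M)$ and $M^+\in Q\cap B(M,1)$.

Let $R(X)=\max\{1,\|X-M^+\|,j-1-\phi(X)\}$. We look for a common point of $B(L,1)$ and the disks $B(X,R(X))$, $X\in Q$. All centers lie in $Q$, so the projection of such a point onto $Q$ is again a common point. Every disk $B(X,R(X))$ contains $M^+$. By Helly's theorem, it suffices to show that $B(L,1)$ and any two of them, centered at $X_1$ and $X_2$, have a common point.

Suppose they do not, and let $Z$ minimize $\max_i\{\|X_i-Z\|-R(X_i)\}$ over $B(L,1)$. Call \emph{active} the indices attaining this maximum. For such indices,
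\begin{equation}\label{eq:active}
\|X_i-Z\|>1,\qquad\|X_i-Z\|>\|X_i-M^+\|,\qquad\phi(X_i)+\|X_i-Z\|>j-1 .
\end{equation}
By the first-order optimality condition, there is a convex combination $X$ of the active points such that $X-Z$ lies in the normal cone of $B(L,1)$ at $Z$. The second inequality in \eqref{eq:active} describes a half-plane, so $\|X-Z\|>\|X-M^+\|$. In particular $X\ne Z$. Hence $\|Z-L\|=1$ and $Z\in[L,X]$, which gives
$$
\|X-L\|=1+\|X-Z\|>\max\{1,\|X-M\|\}.
$$
Finally, \eqref{eq:qc} and \eqref{eq:active} give $\phi(X)+\|X-L\|>j$. This contradicts $L\in\cZ_j(M)$.
\end{proof}

The potential will be built from the self-similar solution of curve shortening flow in a right angle \cite{hall,st}. The facts needed about this curve are proved directly, in terms of its support function $h$.

\begin{proposition}\label{prop:h}
There is a unique $a>0$ for which the solution of
\begin{equation}\label{eq:h}
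h''+h=-1/h,\qquad h(\pi/4)=a,\qquad h'(\pi/4)=0
\end{equation}
is positive on $(0,\pi/2)$ and tends to $0$ at both ends. It satisfies $0.72<a<0.75$. Let $\gamma=hu-h'w$ and $\sigma=\|\gamma\|$. Then:
\begin{enumerate}
\item[i)] $\sigma^2=h^2+h'^2=a^2+2\ln(a/h)=O\big(1+\ln(1/\sin2\theta)\big)$, and $\sigma\ge a$;
\item[ii)] $(\rho,\theta)\mapsto\rho\gamma(\theta)$ is a diffeomorphism from $(0,\infty)\times(0,\pi/2)$ onto $Q^\circ$, and $\rho$ extends continuously to $Q$, with $\rho=0$ on the axes;
\item[iii)] $\rho(X)\le u(\vartheta)\cdot X/h(\vartheta)$ for all $X\in Q$ and $\vartheta\in(0,\pi/2)$;
\item[iv)] $h/\min\{\cos\theta,\sin\theta\}=O(\sigma)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The solution is concave and symmetric about $\pi/4$, and $h^2+h'^2+2\ln h$ is constant. With the substitution $h=a\exp(-z^2/2)$, its zeros are found at distance
$$
I(a)=\int_0^a\frac{dh}{\sqrt{a^2-h^2+2\ln(a/h)}}=\int_0^\infty\frac{a\exp(-z^2/2)}{\sqrt{1+a^2U(z)}}\,dz,\qquad U(z)=\int_0^1\exp(-sz^2)\,ds,
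$$
from $\pi/4$. The function $I$ is continuous and strictly increasing. One has $0\le U\le1$, and the mean of $U$ under the normalized Gaussian weight is $\mu=\sqrt3-1$. Convexity of the integrand in $U$ gives
$$
\frac{a}{\sqrt{1+\mu a^2}}\le\sqrt{\frac2\pi}\,I(a)\le a\Big(1-\mu+\frac{\mu}{\sqrt{1+a^2}}\Big).
$$
Hence $I(0.72)<0.78<\pi/4<0.79<I(0.75)$, which proves the claims on $a$. By concavity,
\begin{equation}\label{eq:hlow}
h(\theta)\ge\frac{4a}{\pi}\min\Big\{\theta,\frac\pi2-\theta\Big\},
\end{equation}
and i) follows.

The polar angle of $\gamma$ is $\theta+\arctan(h'/h)$. It has derivative $-1/\sigma^2$ and runs from $\pi/2$ to $0$. Since $\rho(X)=\|X\|/\sigma$, and $\sigma\to\infty$ at both ends, ii) holds. From $\gamma'=w/h$, the function $\theta\mapsto u(\vartheta)\cdot\gamma(\theta)$ has derivative $\sin(\theta-\vartheta)/h(\theta)$. Its minimum is therefore $h(\vartheta)$, which is iii). Finally, on $(0,\pi/4]$ one has $0\le h-\theta h'\le h$, and $(h-\theta h')'=\theta(h+1/h)$ is bounded by \eqref{eq:hlow}. Thus $h\le\theta h'+O(\theta)$, and iv) follows by symmetry.
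\end{proof}

From now on, $\rho$, $\theta$ and $\sigma$ are also regarded as functions on $Q^\circ$. Note that $\|X\|=\rho\sigma$.

\begin{definition}\label{def:pot}
Let $\varepsilon=\sigma/\rho$ and $W=\sigma^3/\rho+16\max\{0,1-1/\rho\}$. For $A\in\rr$, set
$$
\Phi_\pm=\rho^2\pm\big(12\rho+4(x+y)\big),\qquad \Psi_A=\rho^2+\frac{\sigma^2}6+AW .
$$
Let $A_0\ge1$ be the absolute constant of Lemma~\ref{lem:fine} below. On $Q^\circ$ define
$$
\phi=\min\{\Phi_+,\Psi_{A_0}\},\qquad\psi=\max\{\Phi_-,\Psi_{-A_0}\},
$$
and on the axes let $\phi=\Phi_+$ and $\psi=\Phi_-$. Finally, set $\NP=n(\phi)$.
\end{definition}

One has $12\rho+4(x+y)\le23\|X\|$ and $A_0W-\sigma^2/6\ge(A_0\varepsilon^2-\varepsilon/6)\|X\|$. Therefore
\begin{equation}\label{eq:glue}
\phi=\Phi_+\quad\text{and}\quad\psi=\Phi_-\qquad\text{wherever }A_0\varepsilon^2>50 .
\end{equation}
Since $\varepsilon\ge a/\rho$, this covers a neighborhood of the axes, so $\phi$ and $\psi$ are continuous on $Q$.

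\section{Convergence analysis}\label{sec:conv}

The theorems are preceded by five lemmas. The first provides a strategy for the man. The next three show that the functions $\phi$ and $\psi$ of Definition~\ref{def:pot} can be used by the lion and the man, respectively. The last one relates them to $m_0$.

Call a continuous function $\psi:Q\to\rr$ a \emph{man potential} if, for every $X$ with $\psi(X)>1$, there is a unit vector $e$ such that both points $X\pm e$ lie in $Q$ and satisfy $\psi(X\pm e)\ge\psi(X)-1$.

\begin{lemma}\label{lem:man}
For every $P\in V$, one has $N^*\ge\|P-M_0\|$. If $\psi$ is a man potential and $S\subset Q^\circ$ is a segment of length $4$ with midpoint $P$, then
$$
N^*\ge\|P-M_0\|+\min_S\psi .
$$
\end{lemma}
\begin{proof}
By continuity, we may assume $\|P-M_0\|<\|P-L_0\|$. The man first makes $k=\lfloor\|P-M_0\|\rfloor$ unit steps towards $P$. He remains strictly closer to $P$ than the lion, so he is not captured, and $N^*\ge k+1$.

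Now $\|P-M_k\|<1$, so the unit circle about $M_k$ meets $S$ on both sides of $P$. One of the two intersection points, say $Y$, is strictly closer to $M_k$ than to $L_k$, because $P$ is. The man moves to $Y$ and survives this round.

Afterwards, as long as his position $X$ satisfies $\psi(X)>1$, he moves to whichever of $X\pm e$ is farther from the lion's position $L$. That distance is at least $\sqrt{1+\|X-L\|^2}>1$. He thus survives at least $\psi(Y)-1$ further rounds, and $N^*\ge k+1+\psi(Y)$.
\end{proof}

The potentials will be studied along lines $X+se$ in $Q^\circ$, where $\|e\|=1$. A dot denotes $d/ds$. Set
$$
v=\dot\rho,\qquad\omega=\rho\dot\theta/h,\qquad\beta=e\cdot w,\qquad\zeta=1/\rho,\qquad\xi=h'/\rho .
$$
Differentiating $X+se=\rho\gamma(\theta)$ gives $e=hv\,u+(\omega-h'v)w$, so that
\begin{equation}\label{eq:frame}
\omega=\beta+h'v,\qquad h^2v^2+\beta^2=1 .
\end{equation}
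A second differentiation, with $u'=-w$, $w'=u$ and \eqref{eq:h}, gives the first two equations below. The others follow from the definitions and Proposition~\ref{prop:h}-i).
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot v&=-\omega^2\zeta, &\qquad \dot\omega&=-\omega(v\zeta+\omega\xi), &\qquad \dot h&=h\omega\xi,\\
\dot\zeta&=-v\zeta^2, & \dot\xi&=-(1+h^2)\omega\zeta^2-v\xi\zeta, & \tfrac{d}{ds}\sigma^2&=-2\omega\xi .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:crude}
At every point of $Q^\circ$ and in every direction:
\begin{enumerate}
\item[i)] if $|\dot\Phi_+|\le2$, then $\ddot\Phi_+<-2$;
\item[ii)] if $\Phi_-\ge0$ and $|\dot\Phi_-|\le2$, then $\ddot\Phi_->-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reversing $e$ if necessary, assume $\beta\ge0$. Let $c_\pm=\cos\theta\pm\sin\theta$. Then $c_+\ge1$, $|c_-|\le1$ and $h'c_-\ge0$. Moreover, $x+y=\rho(hc_++h'c_-)$ and $\dot x+\dot y=hvc_+-\beta c_-$. We claim that
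\begin{equation}\label{eq:key}
|h'|\,(2-3.8|c_-|)\le1 .
\end{equation}
Let $\delta=|\theta-\pi/4|$, so that $|c_-|=\sqrt2\sin\delta$. If $\delta\ge\pi/8$, the left-hand side is negative. Otherwise $h\ge a/2>1/3$ between $\theta$ and $\pi/4$, so $|h''|\le4$ there and $|h'|\le4\delta$. Since also $3.8|c_-|\ge4\delta$, the claim follows from $4\delta(2-4\delta)\le1$.

i) One has $\dot\Phi_+=\Gamma v-4\beta c_-$, with $\Gamma=2\rho+12+4hc_+$. Hence $|v|\le6/\Gamma$ and $h|v|\le6h/(12+4h)\le0.3$, which gives $\beta\ge0.95$. By \eqref{eq:frame} and \eqref{eq:key},
$$
\omega=\beta+h'(\dot\Phi_++4\beta c_-)/\Gamma\ge\beta-1/\Gamma .
$$
With $\Gamma_0=2\rho+12$, it follows that $v^2\le3/\Gamma_0$ and $\omega^2\ge1-5/\Gamma_0$. Therefore
$$
\ddot\Phi_+=2v^2-\frac{\Gamma_0\,\omega^2}{\rho}\le\frac3\rho-\frac{2\rho+7}\rho<-2 .
$$

ii) Now $\dot\Phi_-=\Gamma v+4\beta c_-$, with $\Gamma=2\rho-12-4hc_+$. The condition $\Phi_-\ge0$ reads $\rho\ge12+4hc_++4h'c_-$. Hence $\Gamma\ge\rho+4h'c_-\ge12+4h$, and $\beta\ge0.95$ as before. Write
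$$
\omega=\beta\,(1-4h'c_-/\Gamma)+h'\dot\Phi_-/\Gamma .
$$
By \eqref{eq:key}, $\omega\le1+1/\rho$ and $\omega\ge-2|h'|/\Gamma\ge-1$. Thus
$$
\ddot\Phi_-=2v^2-2(1-6/\rho)\omega^2\ge-2(1-6/\rho)(1+1/\rho)^2>-2 ,
$$
as required.
\end{proof}

The next lemma explains the form of $\Psi_A$. The term $\sigma^2/6$ cancels the error of order $\varepsilon^2$ made in one unit step, and $AW$ determines the sign of what is left.

\begin{lemma}\label{lem:fine}
There is an absolute constant $A_0\ge1$ with the following property. Let $A=\pm A_0$, and let $X\in Q^\circ$ satisfy $A_0\varepsilon^2\le50$. For a unit vector $e$, set
$$
f(s)=\Psi_A(X+se),\qquad D_1=\frac{f(1)-f(-1)}2,\qquad D_2=\frac{f(1)+f(-1)}2-f(0).
$$
If $|\dot f(0)|\le1$, then
\begin{enumerate}
\item[i)] $X+se\in Q^\circ$, $|\ddot f(s)+2|\le1/2$ and $|f^{(3)}(s)|\le3/4$ for all $|s|\le2$;
\item[ii)] $\operatorname{sign}(A)\,(D_2+1)\le|D_1|/8$.
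\end{enumerate}
Moreover, there is a direction $e$ with $|\dot f(0)|\le1$ and $D_1=0$.
\end{lemma}
\begin{proof}
In this proof $\varepsilon$ stands for its value at $X$, and implied constants do not depend on $A_0$. Taking $A_0$ large makes $\varepsilon$ as small as needed. At $X$ one has $\xi,\zeta=O(\varepsilon)$, so $\rho$ is large and $W=16+(\sigma^3-16)\zeta$. Let $q=\rho v$, evaluated at $X$. There $\omega=\beta+\xi q$, and \eqref{eq:sys} gives, for every $e$,
\begin{equation}\label{eq:f1}
\dot f(0)=2q-\omega\xi\Big(\frac13+3A\varepsilon\Big)-A(\sigma^3-16)\zeta^3q
=(2+O(\varepsilon))\,q-\beta\xi\Big(\frac13+3A\varepsilon\Big).
\end{equation}
Assume $|\dot f(0)|\le1$ and, without loss of generality, $\beta\ge0$. Then $q=O(1)$, and by \eqref{eq:frame} the values at $X$ satisfy
\begin{equation}\label{eq:atX}
v=q\zeta,\qquad\omega=1+\xi q+O(\varepsilon^2|q|).
\end{equation}

\emph{Bounds on the segment.} As long as $|v|\le1$, $|\omega|\le2$ and $|\xi|+\zeta$ is at most twice its value at $X$, system \eqref{eq:sys} gives
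$$
\dot v=O(\zeta),\qquad \dot\omega,\ \tfrac d{ds}\sigma^2=O(\varepsilon),\qquad \dot\xi,\ \dot\zeta=O(\varepsilon^2),\qquad |\rho-\rho(X)|\le|s| .
$$
For small $\varepsilon$, these conditions therefore persist on $[-2,2]$, and the segment does not reach the axes, where $\rho=0$. Along it, $\rho$ and $\sigma$ change by factors $1+O(\varepsilon)$, while $v=O(\zeta)$ and $\omega=1+O(\varepsilon)$.

Let $\tau=\rho^2$. From \eqref{eq:sys},
$$
\ddot\tau=2v^2-2\omega^2,\qquad\tau^{(3)}=4\omega^3\xi,\qquad\ddot\zeta=(\omega^2+2v^2)\zeta^3 .
$$
Also by \eqref{eq:sys}, differentiating a monomial in $h,v,\omega,\xi,\zeta$ raises its degree in $(\xi,\zeta)$ by one. Hence, on $[-2,2]$ and for $j=1,2,3$,
$$
\tau^{(j+2)}=O(\varepsilon^j),\qquad(\sigma^2)^{(j)}=O(\varepsilon^j),\qquad(\sigma^3)^{(j)}=O(\sigma\varepsilon^j).
$$
Furthermore $\dot\zeta,\ddot\zeta=O(\zeta^3)$ and $\zeta^{(3)}=O(\zeta^3\varepsilon)$, so the product rule gives $W^{(j)}=O(\varepsilon^{j+1})$. Since $A_0\varepsilon^2\le50$, we obtain $\ddot f=-2+O(\varepsilon)$ and $f^{(3)}=O(\varepsilon)$. This proves i).

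\emph{Expansion at $X$.} Let $\chi=(1+h^2)\zeta^2$. By \eqref{eq:sys} and \eqref{eq:atX},
\begin{align*}
\dot\tau&=2q, & \ddot\tau&=-2-4\xi q+O(\varepsilon^2|q|),\\
\tau^{(3)}&=4\xi+O(\varepsilon^2), & \tau^{(4)}&=-12\xi^2-4\chi+O(\varepsilon^3),\\
(\sigma^2)^{(1)}&=-2\xi+O(\varepsilon^2), & (\sigma^2)^{(2)}&=2\xi^2+2\chi+O(\varepsilon^3),\\
\dot W&=-3\varepsilon\xi+O(\varepsilon^3), & \ddot W&=\zeta^3\big(4\sigma^3+3\sigma+3h'^2/\sigma-16\big)+O(\varepsilon^4).
\end{align*}
Expand $\tau$ to fourth order, and $\sigma^2$ and $W$ to second order. Taylor's formula gives
\begin{align*}
D_1&=2q+\xi/3+A\dot W+O(\varepsilon^2),\\
D_2&=-1-2\xi q-\xi^2/3+A\ddot W/2+O(\varepsilon^2|q|+\varepsilon^3+A_0\varepsilon^4).
\end{align*}
The first line shows that $q=O(|D_1|+\varepsilon+A_0\varepsilon^2)$. Adding $\xi$ times the first line to the second, one gets
\begin{equation}\label{eq:D2}
D_2+1=A\big(\ddot W/2+\xi\dot W\big)+O\big(\varepsilon|D_1|+\varepsilon^3+A_0\varepsilon^4\big).
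\end{equation}
Up to $O(\varepsilon^4)$, the quantity $\ddot W/2+\xi\dot W$ equals
$$
\zeta^3\Big(2\sigma^3+\frac{3\sigma}2+\frac{3h'^2}{2\sigma}-8-3\sigma h'^2\Big)\le\zeta^3(-\sigma^3+6\sigma-8)\le-\frac{\varepsilon^3}2 .
$$
Here we used $\sigma^2-1\le h'^2\le\sigma^2$ and $\sigma^3-12\sigma+16=(\sigma-2)^2(\sigma+4)\ge0$. For large $A_0$, the term $A_0\varepsilon^3/2$ exceeds the last two errors in \eqref{eq:D2}, and the first error is at most $|D_1|/8$. This proves ii).

For the last claim, \eqref{eq:f1} with $e=u$ (so that $\beta=0$ and $q=\rho/h$) shows that $\|\nabla\Psi_A(X)\|>1$. Thus there is an arc of directions along which $\dot f(0)$ increases from $-1$ to $1$. On this arc $D_1$ is continuous, and $|D_1-\dot f(0)|\le1/8$ by i). Hence $D_1$ vanishes somewhere on it.
\end{proof}

\begin{lemma}\label{lem:pot}
In Definition~\ref{def:pot}, $\phi$ is a lion potential and $\psi$ is a man potential.
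\end{lemma}
\begin{proof}
\emph{The function $\phi$.} Clearly $\phi\ge\rho^2\ge0$. Let $Z,X_1,X_2$ be as in Definition~\ref{def:lion}, and consider $F=\phi+\|\cdot-Z\|$ on $[X_1,X_2]$. If this segment lies on an axis, $\phi$ has slope $4$ and $F$ is monotone. So assume that its relative interior lies in $Q^\circ$, and suppose by contradiction that neither endpoint minimizes $F$.

Let $X$ be a minimizer, $\eta=\|X-Z\|$, and $e$ the direction of the segment. Set $f(s)=\Phi_+(X+se)$ if $\phi(X)=\Phi_+(X)$, and $f(s)=\Psi_{A_0}(X+se)$ otherwise. In the latter case $A_0\varepsilon^2\le50$ at $X$, by \eqref{eq:glue}. Since $f(s)\ge\phi(X+se)$, with equality at $0$, the function $f(s)+\|X+se-Z\|$ has a local minimum at $0$. Hence $|\dot f(0)|\le1$, and $\ddot f(0)\le-3/2$ by Lemma~\ref{lem:crude} or Lemma~\ref{lem:fine}. If $\eta\ge1$, the distance term has second derivative at most $1$, which is incompatible with a minimum. Thus \emph{every minimizer of $F$ has $\eta<1$}.

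Let $X-s_1e$ and $X+s_2e$, with $s_1,s_2>0$, be the points of $[X_1,X_2]$ at distance $1$ from $Z$. Then $s_1s_2=1-\eta^2$ and $|s_i-1|\le\eta$. We show that
\begin{equation}\label{eq:chord}
\min\{f(-s_1),f(s_2)\}-f(0)\le\eta-1 .
\end{equation}
One of these two points is then a minimizer of $F$ at distance $1$ from $Z$, which is the desired contradiction.

Suppose first that $f$ comes from $\Phi_+$. At a critical point of $f(s)+\|X+se-Z\|^2$ in $(-s_1,s_2)$ one has $|\dot f|\le2$, so the second derivative of this sum is negative by Lemma~\ref{lem:crude}. The sum therefore attains its minimum on $[-s_1,s_2]$ at an endpoint, and the left-hand side of \eqref{eq:chord} is at most $\eta^2-1$.

Suppose now that $f$ comes from $\Psi_{A_0}$. By Lemma~\ref{lem:fine}, the divided difference $f[-1,0,1]=D_2$ is at most $-1+|D_1|/8$, and all third divided differences of $f$ on $[-2,2]$ have modulus at most $1/8$. If $|D_1|\le2\eta$, then $f[-s_1,0,s_2]\le D_2+\eta/4\le-1+\eta/2$, and
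$$
\frac{s_2f(-s_1)+s_1f(s_2)}{s_1+s_2}-f(0)=s_1s_2\,f[-s_1,0,s_2]\le-(1-\eta^2)\Big(1-\frac\eta2\Big)\le\eta-1 .
$$
Otherwise, by symmetry, let $D_1<-2\eta$. Interpolation at $-1,0,1$, together with $s_2\le2$ and $|s_2^2-1|\le3\eta$, gives
$$
\frac{f(s_2)-f(0)}{s_2}\le D_1+s_2D_2+\frac{|s_2^2-1|}8\le-s_2-\frac34|D_1|+\frac38\eta\le-s_2-\eta\le-1 .
$$
So $f(s_2)-f(0)\le-s_2\le\eta-1$, and \eqref{eq:chord} holds in all cases.

\emph{The function $\psi$.} Let $\psi(X)>1$; then $X\in Q^\circ$. If $\psi(X)\ne\Phi_-(X)$, then by \eqref{eq:glue} Lemma~\ref{lem:fine} applies with $A=-A_0$. It provides $e$ with $D_1=0$ and $D_2\ge-1$. Thus $\psi(X\pm e)\ge\Psi_{-A_0}(X\pm e)\ge\psi(X)-1$.

If $\psi(X)=\Phi_-(X)$, choose $e$ so that $f(s)=\Phi_-(X+se)$ has $\dot f(0)=0$. As long as $\dot f(s)\ge-2s$ and $0\le s\le1$, one has $f(s)\ge f(0)-1>0$, so the line does not reach the axes, where $\Phi_-\le0$. At any such $s$ with $\dot f(s)=-2s$, Lemma~\ref{lem:crude}-ii) gives $\ddot f(s)>-2$. The inequality $\dot f(s)\ge-2s$ therefore persists up to $s=1$, and $f(1)\ge f(0)-1$. The same argument applies to $-e$.
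\end{proof}

The constant of the sharp bound is
\begin{equation}\label{eq:cstar}
c_*=\frac{(\sqrt2-1)^2}{a^2}.
\end{equation}
By Proposition~\ref{prop:h}, $0.30<c_*<1/3$. Solving $I(a)=\pi/4$ numerically gives $a\approx0.7386$ and $c_*\approx0.3145$; these two values are not used in the proofs.

\begin{lemma}\label{lem:ratio}
There is $c>0$ such that $\kappa(\theta)^2/h(\theta)^2\le c_*-c\,(\theta-\pi/4)^2$ for all $\theta\in(0,\pi/2)$.
\end{lemma}
\begin{proof}
By symmetry, consider $[\pi/4,\pi/2)$. The function $G=\kappa'h-\kappa h'=h^2(\kappa/h)'$ vanishes at $\pi/4$, and tends to $0$ at $\pi/2$ by Proposition~\ref{prop:h}-i). From $\kappa''+\kappa=-1$ and \eqref{eq:h},
$$
G'=\kappa/h-h,\qquad G''=G/h^2-h' .
$$
Since $h'<0$ on $(\pi/4,\pi/2)$, $G$ cannot have a non-negative maximum there. Hence $G<0$, and $\kappa/h$ is strictly decreasing. At $\pi/4$, this positive ratio has value $\sqrt{c_*}$ and second derivative $(\sqrt2-1-a^2)/a^3<0$. The claim follows.
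\end{proof}

The results can now be stated. The first one compares the SCLS with Proposition~\ref{prop:cg}.

\begin{theorem}\label{th:scls}
Assume \eqref{eq:init} and $m_0>1$, and let the lion play the SCLS. At each round without capture,
$$
m_{t+1}=m_t-\frac1{m_t}<g(m_t).
$$
The game ends within $\NS=1+\min\{t:m_t\le1\}$ moves, computed along this recursion, and
$$
\NS\le\min\Big\{\NM,\ \frac{m_0^2}2+\ln m_0+\frac32\Big\}.
$$
\end{theorem}
\begin{proof}
The recursion and the bound $\NS$ follow from Proposition~\ref{prop:scls}. For $b>1$, one has $g(b)=(b-1)(\sqrt{1+b^2}+1)/b>b-1/b$. Let $n=\NS-1$. Since $b-1/b$ is increasing, induction gives $m_t\le b_t$ for $t\le n$, so $\NS\le\NM$. For $t<n$ one has $m_t^2-m_{t+1}^2=2-m_t^{-2}\ge1$, whence $m_{n-j}^2\ge j$ for $1\le j\le n$. Summing over $t$,
$$
m_0^2\ge2n-\sum_{j=1}^n\frac1j\ge2n-1-\ln m_0^2 ,
$$
which gives the remaining bound.
\end{proof}

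The main result determines the optimal game length. It is expressed through
$$
\rho_0=\frac{p_0}{h(\theta_0)},\qquad\sigma_0=\sigma(\theta_0),\qquad P_0=\rho_0\,\gamma(\theta_0).
$$
By Proposition~\ref{prop:h}-iii), $\rho_0$ is the maximum of $\rho$ on $V$. It is attained at $P_0$, where the perpendicular bisector of $[L_0,M_0]$ touches the curve $\rho_0\gamma$.

\begin{theorem}\label{th:main}
For every initial position satisfying \eqref{eq:init}, one has $N^*\le\NP$, and both numbers are equal to
\begin{equation}\label{eq:main}
\rho_0^2+\|P_0-L_0\|+\frac{\sigma_0^2}6+O\Big(1+\min\Big\{\sigma_0^2,\frac{\sigma_0^3}{\rho_0}\Big\}\Big).
\end{equation}
The error is always $O(1+\ln(1/\sin2\theta_0))$, and it is $O(1)$ whenever $\rho_0\ge\sigma_0^3$.
\end{theorem}
\begin{proof}
The inequality $N^*\le\NP$ follows from Proposition~\ref{prop:pls} and Lemma~\ref{lem:pot}. The last sentence follows from Proposition~\ref{prop:h}-i). It remains to bound $\NP$ from above and $N^*$ from below.

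Fix an absolute constant $\bar\varepsilon\in(0,1)$ such that $\bar\varepsilon/3+3A_0\bar\varepsilon^2\le1/4$, and such that $\phi=\Psi_{A_0}$ wherever $\varepsilon\le\bar\varepsilon$. This is possible because
$$
\Psi_{A_0}-\rho^2\le(\varepsilon/6+A_0\varepsilon^2)\|X\|+16A_0,\qquad\Phi_+-\rho^2\ge4\|X\|,\qquad\|X\|\ge a^2/\varepsilon .
$$

\emph{Case $\sigma_0/\rho_0>\bar\varepsilon$.} Here $\rho_0=O(\sigma_0)$, so \eqref{eq:main} amounts to $\|P_0-L_0\|+O(\sigma_0^2)$. Lemma~\ref{lem:man} gives $N^*\ge\|P_0-M_0\|=\|P_0-L_0\|$. By Proposition~\ref{prop:h}-iv), the sides of $V$ have length $O(\rho_0\sigma_0)$. Hence, for $X\in V$,
$$
\phi(X)+\|X-L_0\|\le\Phi_+(X)+\|X-P_0\|+\|P_0-L_0\|\le\|P_0-L_0\|+O(\sigma_0^2).
$$

\emph{Case $\sigma_0/\rho_0\le\bar\varepsilon$.} Let $e=\pm w(\theta_0)$ be a direction of the bisector. At $P_0$ it has $v=0$. By \eqref{eq:f1}, the derivatives of $\Psi_{A_0}$ and $\Psi_{-A_0}$ at $P_0$ along $e$ have modulus at most $1/4$. By Lemma~\ref{lem:fine}-i), for $0\le s\le2$ one has $P_0+se\in Q^\circ$ and
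\begin{equation}\label{eq:local}
\psi(P_0+se)\ge\Psi_{-A_0}(P_0)-6,\qquad \phi(P_0+se)\le\phi(P_0)+\frac s4-\frac{3s^2}4 .
\end{equation}
Lemma~\ref{lem:man} now gives
\begin{equation}\label{eq:low}
N^*\ge\|P_0-L_0\|+\Psi_{-A_0}(P_0)-6 .
\end{equation}

For the upper bound, let $J(s)=s+\phi(P_0+se)$, for those $s\ge0$ with $P_0+se\in Q$. By \eqref{eq:local}, $J\le J(0)+1$ on $[0,2]$, and $J(2)<J(0)$. For $s>2$, inequality \eqref{eq:qc} with $Z=P_0-e$ gives $J(2)\ge\min\{J(0),J(s)\}$, so $J(s)\le J(2)$. Consequently, every point $Y\in Q$ of the bisector satisfies
\begin{equation}\label{eq:up}
\phi(Y)+\|Y-L_0\|\le\|P_0-L_0\|+\Psi_{A_0}(P_0)+1 .
\end{equation}

Now take $X\in V\cap Q^\circ$. Let $\nu=X/\|X\|$, and let $Y=X+s_0\nu$, $s_0\ge0$, lie on the bisector. For $s>s_0$, apply \eqref{eq:qc} to the segment $[X,X+s\nu]$, with $Z=X+(s+1)\nu$:
$$
\phi(Y)-s_0\ge\min\{\phi(X),\ \phi(X+s\nu)-s\}.
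$$
The second entry tends to infinity with $s$, because $\phi\ge\rho^2$. Thus $\phi(X)\le\phi(Y)-\|X-Y\|$, and \eqref{eq:up} holds with $X$ in place of $Y$. By continuity it holds on all of $V$, so
$$
\NP\le\|P_0-L_0\|+\Psi_{A_0}(P_0)+2 .
$$
Since $W(P_0)\le16+\sigma_0^3/\rho_0$ and $\sigma_0\le\rho_0$, this and \eqref{eq:low} prove \eqref{eq:main}.
\end{proof}

The last theorem returns to the parameter $m_0$ used in \cite{sgall,cg17}.

\begin{theorem}\label{th:worst}
There is an absolute constant $K_0$ such that:
\begin{enumerate}
\item[i)] for every initial position satisfying \eqref{eq:init},
$$
N^*\le\NP\le\min\big\{\lceil c_*m_0^2+13m_0\rceil,\ c_*m_0^2+K_0\big\};
$$
\item[ii)] for every $m>0$, there is an initial position with $m_0=m$ and $N^*\ge c_*m^2-K_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Let $\delta=|\theta_0-\pi/4|$ and $\bar\rho=m_0\kappa(\theta_0)/h(\theta_0)$. Below, $c$ denotes positive absolute constants. By Proposition~\ref{prop:tri} and Lemma~\ref{lem:ratio},
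$$
\rho_0^2\le\bar\rho^{\,2}\le(c_*-c\delta^2)m_0^2 .
$$
Both $V$ and $L_0$ lie in $T_0$, on which $x+y\le m_0$. Since $12\sqrt{c_*}<7$, every $X\in V$ satisfies
$$
\Phi_+(X)+\|X-L_0\|\le\rho_0^2+12\rho_0+(4+\sqrt2)m_0\le(c_*-c\delta^2)m_0^2+13m_0 .
$$
This proves the first bound. It also proves the second one when $\delta\ge\pi/8$ or $m_0$ is bounded.

Let therefore $\delta<\pi/8$ and $m_0$ be large. By Theorem~\ref{th:main}, $\NP=\rho_0^2+\|P_0-L_0\|+O(1)$. By symmetry assume $C_0=(r_0,m_0)$, and set $\Delta=r_0-m_0+d_0$. From \eqref{eq:uL},
$$
\bar\rho-\rho_0=\frac{(r_0-m_0)(1-\cos\theta_0)+d_0/2}{h(\theta_0)},
$$
which lies between two positive absolute multiples of $\Delta$. As $\bar\rho\ge cm_0$, it follows that
$$
\rho_0^2\le\bar\rho^{\,2}-\bar\rho\,(\bar\rho-\rho_0)\le c_*m_0^2-c\,(m_0^2\delta^2+m_0\Delta).
$$
Moreover,
$$
P_0-L_0=m_0\Big[\frac{\kappa(\theta_0)}{h(\theta_0)}\gamma(\theta_0)+u(\theta_0)-(1,1)\Big]+O(\Delta)=O(m_0\delta+\Delta),
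$$
because the bracket is smooth in $\theta_0$ and vanishes at $\pi/4$. Hence
$$
\NP\le c_*m_0^2-c\,(m_0^2\delta^2+m_0\Delta)+O(1+m_0\delta+\Delta),
$$
which is at most $c_*m_0^2+O(1)$ once $m_0$ exceeds an absolute constant.

ii) Take $\theta_0=\pi/4$ and $L_0=(\sqrt2-1)\,m\,u(\pi/4)$, so that $C_0=(m,m)$. As $d_0\to0$, one has $\rho_0^2\to c_*m^2$. The claim follows from Theorem~\ref{th:main}.
\end{proof}

The bound $\lceil c_*m_0^2+13m_0\rceil$ can be achieved without knowing $A_0$. Indeed, the proof of Lemma~\ref{lem:pot} shows that $\Phi_+$ alone is a lion potential, and only $\Phi_+$ was used for that bound.

\section{Conclusions}\label{sec:concl}

For a given $m_0$, the worst-case length of Gale's game under optimal play is $c_*m_0^2+O(1)$. For large $m_0$ this is less than one third of the bounds in \cite{sgall,cg17}, and no lion strategy can lower it by more than a constant number of moves. For a single initial position, the optimal length consists of a quadratic term, which depends only on the bisector of the two players, the time needed to run to $P_0$, and a remainder bounded in terms of $\theta_0$.

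Some questions remain. The constants $A_0$ and $K_0$ have not been evaluated, and an exactly optimal strategy is not known. Furthermore, the error in Theorem~\ref{th:main} is not shown to be uniformly bounded when $\rho_0$ is much smaller than $\sigma_0^3$ and the initial direction is nearly parallel to an axis. In that regime, the guarantee is the one in \eqref{eq:main}, which may grow like $\ln(1/\sin2\theta_0)$.

\begin{thebibliography}{99}

\bibitem{chung} T.~H. Chung, G.~A. Hollinger and V.~Isler, ``Search and pursuit-evasion in mobile robotics,'' \emph{Autonomous Robots}, vol.~31, 2011.

\bibitem{isler} V.~Isler, S.~Kannan and S.~Khanna, ``Randomized pursuit-evasion in a polygonal environment,'' \emph{IEEE Transactions on Robotics}, vol.~21, 2005.

\bibitem{littlewood} J.~E. Littlewood, \emph{Littlewood's Miscellany}. Cambridge University Press, 1986.

\bibitem{alonso} L.~Alonso, A.~S. Goldstein and E.~M. Reingold, ``\,`Lion and man': upper and lower bounds,'' \emph{ORSA Journal on Computing}, vol.~4, 1992.

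\bibitem{guy} R.~K. Guy, ``Unsolved problems in combinatorial games,'' in \emph{Combinatorics Advances}, 1995.

\bibitem{sgall} J.~Sgall, ``Solution of David Gale's lion and man problem,'' \emph{Theoretical Computer Science}, vol.~259, pp.~663--670, 2001.

\bibitem{cg17} M.~Casini and A.~Garulli, ``An improved lion strategy for the lion and man problem,'' \emph{IEEE Control Systems Letters}, vol.~1, 2017. arXiv:1703.06737.

\bibitem{cgcdc} M.~Casini and A.~Garulli, ``A novel family of pursuit strategies for the lion and man problem,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2017.

\bibitem{cg19} M.~Casini and A.~Garulli, ``A new class of pursuer strategies for the discrete-time lion and man problem,'' \emph{Automatica}, vol.~100, pp.~162--170, 2019.

\bibitem{ccg19} M.~Casini, M.~Criscuoli and A.~Garulli, ``A discrete-time pursuit-evasion game in convex polygonal environments,'' \emph{Systems \& Control Letters}, 2019.

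\bibitem{ks} R.~V. Kohn and S.~Serfaty, ``A deterministic-control-based approach to motion by curvature,'' \emph{Communications on Pure and Applied Mathematics}, vol.~59, pp.~344--407, 2006.

\bibitem{spencer} J.~Spencer, ``Balancing games,'' \emph{Journal of Combinatorial Theory, Series B}, vol.~23, pp.~68--74, 1977.

\bibitem{hall} H.~P. Halldorsson, ``Self-similar solutions to the curve shortening flow,'' arXiv:1007.1617, 2010.

\bibitem{st} A.~Sobnack and P.~M. Topping, ``Delayed parabolic regularity for curve shortening flow,'' arXiv:2408.04049, 2024.

\bibitem{isaacs} R.~Isaacs, \emph{Differential Games}. Wiley, 1965.

\bibitem{ik} S.~Ivanov and E.~Koshkin, ``Discrete-time optimal pursuit in reach-avoid games,'' arXiv:2612.07371, 2026.

\end{thebibliography}

\end{document}
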